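# Sharp Rates for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case learning exponent of hinge loss support vector machines (SVMs) under three standard assumptions: a complexity exponent $p$, a Tsybakov noise exponent $q$, and an approximation exponent $\beta$. For every regularization sequence $\lambda_n=n^{-\alpha}$, $0<\alpha<2/p$, we prove upper and lower bounds that agree up to constants, apart from logarithms in two boundary cases. The best rate is $n^{-2\beta/(2\beta\kappa+p(1-\beta))}$, where $\kappa=\max\{p,\frac{q+2}{q+1}\}$. Whenever $q>0$ it is polynomially faster than the rate of Steinwart and Scovel and than its later improvements by clipping. We also find the minimax exponent, and show that SVMs attain it if and only if $p\le\frac{q+2}{q+1}$.

## 1 Introduction

Let $X$ be a compact metric space, $Y:=\{-1,1\}$, and let $T=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $X\times Y$. A classifier uses $T$ to build a function $f:X\to\mathbb R$, whose quality is measured by

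$$\mathcal R_P(f):=P(\operatorname{sign}f(x)\ne y).$$

Here $\operatorname{sign}0\in Y$ is fixed. With $\eta(x):=P(y=1|x)$, the minimal risk $\mathcal R_P$ is attained by $f^*:=\operatorname{sign}(2\eta-1)$. How quickly it can be approached depends on the size of $h:=|2\eta-1|$, which is commonly described as in [1].

**Definition 1.** *$P$ has* noise exponent $q\in[0,\infty)$ *with constant $A\geq1$ if $P_X(h\le t)\le(At)^q$ for all $t>0$. It has noise exponent $q=\infty$ with constant $A$ if $h\ge1/A$ almost surely.*

Let $H$ be the reproducing kernel Hilbert space (RKHS) of a continuous kernel $k$ on $X$, and let $l(y,t):=(1-yt)_+$ be the hinge loss. For $\lambda>0$ the *SVM with offset* minimizes

$$\lambda\|f\|_H^2+\frac1n\sum_{i=1}^n l\big(y_i,f(x_i)+b\big)\tag{1}$$

over $f\in H$ and $b\in\mathbb R$. If all labels agree, $b$ is taken to be this label. The *SVM without offset* fixes $b=0$. In both cases $F_{T,\lambda}:=f+b$ denotes the decision function, and all our results apply to both versions. Non-unique minimizers are selected measurably.

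Steinwart and Scovel [2] obtained rates for $F_{T,\lambda}$ from the noise exponent, a uniform bound on the covering numbers of $H$, and a bound on the approximation error. They pointed to a similarity with the rates of [1] as an indication of minimax optimality. Their rates were later improved by clipping the decision function [3, 4]. To our knowledge, the best rates under these assumptions are those obtained from [5, Thms. 7.23 and 8.24]. Related results for bounded noise and for Sobolev kernels are in [6, 7], and rates under further geometric assumptions are in [8, 9].

We show that the rates of [2] and [5] are suboptimal for every $q>0$, and we find the correct exponent. The excess hinge risk of a clipped function is an $L_1$-distance to $f^*$ with weight $h$, see [10]. The earlier proofs convert this distance into a variance bound. We localize in the weighted $L_1$-distance itself, and apply the covering number bound separately on each dyadic level set of $h$. Such level sets were used for plug-in rules in [11], and [8] also treats regions of different noise separately. Our use of stronger norms to cover a localized class is inspired by the analysis of smooth losses in [12].

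Section 2 states and discusses the results, and Section 3 collects the tools. The upper bounds are proved in Section 4 and the lower bounds in Section 5. The appendix contains a covering number estimate for RKHSs.

## 2 Definitions and Results

Our assumptions are those of [2]. We write $B_H$ for the closed unit ball of $H$, and $\mathcal N(G,\varepsilon,E)$ for the least number of closed $\varepsilon$-balls of a normed space $E$ that cover $G$.

**Definition 2.** *$H$ has* complexity exponent $p\in(0,2)$ *if there is a constant $c_H$ such that $\log\mathcal N(B_H,\varepsilon,L_2(Q))\le c_H\varepsilon^{-p}$ for all $\varepsilon>0$ and all empirical measures $Q$ on $X$.*

Let $\mathcal R_{l,P}(f):=\mathbb E\,l(y,f(x))$, and let $\mathcal R_{l,P}$ be its infimum over all measurable $f$. The *approximation error function* is

$$a(\lambda):=\min_{f\in H}\big(\lambda\|f\|_H^2+\mathcal R_{l,P}(f)\big)-\mathcal R_{l,P}.$$

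**Definition 3.** *For $q\in[0,\infty]$, $\beta\in(0,1]$ and $A\ge1$, the class $\mathcal P(H,q,\beta,A)$ consists of all $P$ that have noise exponent $q$ with constant $A$ and satisfy $a(\lambda)\le A\lambda^\beta$ for all $\lambda>0$.*

Put $\theta:=q/(q+1)$, with $\theta:=1$ for $q=\infty$, and

$$\kappa_0:=2-\theta=\frac{q+2}{q+1},\qquad \kappa:=\max\{\kappa_0,p\},$$

$$\rho_0:=\frac{2\beta}{2\beta\kappa_0+p(1-\beta)},\qquad \rho:=\frac{2\beta}{2\beta\kappa+p(1-\beta)}.$$

There are two boundary cases, namely $p=\kappa_0$, and $q=\infty$ with $p<1$. In these we set $n_*:=n/\log^3(en)$. Otherwise $n_*:=n$. Our main result is the following.

**Theorem 1.** *Let $H$ have complexity exponent $p\in(0,2)$, and write*

$$\Delta:=\lambda^\beta+\big(\lambda^{p/2}n_*\big)^{-\frac{2}{2\kappa-p}}.$$

*There is a constant $C$ such that for all $P\in\mathcal P(H,q,\beta,A)$, $n\ge1$ and $\lambda\in(0,1]$,*

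$$\mathbb E\,\mathcal R_P(F_{T,\lambda})-\mathcal R_P\le C\Delta.\tag{2}$$

*Moreover, for every $\tau\ge1$, with probability at least $1-e^{-\tau}$,*

$$\mathcal R_P(F_{T,\lambda})-\mathcal R_P\le C\Big(\Delta+\Big(\frac\tau n\Big)^{1/\kappa_0}+\frac{\tau\lambda^{(\beta-1)/2}}{n}\Big).\tag{3}$$

*If $\lambda\ge n^{-2/(1+\beta)}$, the right side of (3) is at most $3C\tau\Delta$.*

For $\lambda_n=n^{-\alpha}$, and apart from the logarithm in the boundary cases, $\Delta$ has order

$$n^{-\min\left\{\alpha\beta,\ \frac{2-\alpha p}{2\kappa-p}\right\}}.\tag{4}$$

The best choice is $\alpha^*:=\rho/\beta$, which gives $n^{-\rho}$. The last assertion of the theorem covers the whole range $\alpha\in(0,1)$ considered in [2]. The next result shows that (4) cannot be improved.

**Theorem 2.** *For each $p\in(0,2)$ there is a RKHS $H_p$ with complexity exponent $p$, of a continuous kernel on a compact metric space, such that the following holds for all $q$, $\beta$, $A\ge6$ and $\mathcal P:=\mathcal P(H_p,q,\beta,A)$.*

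*(i) For each $\alpha\in(0,2/p)$ there is a $c>0$ such that for all large $n$,*

$$\sup_{P\in\mathcal P}\big(\mathbb E\,\mathcal R_P(F_{T,n^{-\alpha}})-\mathcal R_P\big)\ge c\,n^{-\min\left\{\alpha\beta,\ \frac{2-\alpha p}{2\kappa-p}\right\}}.$$

*(ii) If $p>\kappa_0$, there is a $c>0$ such that for every large $n$ some $P\in\mathcal P$ satisfies, with probability at least $c$,*

$$\inf_{\lambda>0}\mathcal R_P(F_{T,\lambda})-\mathcal R_P\ge c\,n^{-\rho}.$$

To identify the minimax rate we use the ramp function and a smooth version of it,

$$\psi_1(t):=\min\{1,(1-t)_+/2\},\qquad\psi_2(t):=\sin^2\big(\tfrac\pi2\psi_1(t)\big).$$

Let $G_{T,\lambda}$ be a minimizer of $\lambda\|f\|_H^2+\frac2n\sum_i\psi_2(y_if(x_i))$ over $H$. It exists because the problem reduces to a continuous coercive one in finite dimensions. This is a non-convex method in the spirit of [13], and we make no claim about computing it.

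**Theorem 3.** *(i) Let $H$ have complexity exponent $p\in(0,2)$. Put $\tilde n:=n$ if $q<\infty$ and $\tilde n:=n/\log^3(en)$ if $q=\infty$, and let $\lambda:=\min\{1,\tilde n^{-\rho_0/\beta}\}$. There is a $C$ such that for all $P\in\mathcal P(H,q,\beta,A)$ and $n,\tau\ge1$, with probability at least $1-e^{-\tau}$,*

$$\mathcal R_P(G_{T,\lambda})-\mathcal R_P\le C\big(\tilde n^{-\rho_0}+(\tau/n)^{1/\kappa_0}\big).$$

*(ii) For the class $\mathcal P$ of Theorem 2 there is a $c>0$ such that every classifier $T\mapsto f_T$ satisfies $\sup_{P\in\mathcal P}(\mathbb E\,\mathcal R_P(f_T)-\mathcal R_P)\ge c\,n^{-\rho_0}$ for all $n\ge1$.*

*Remark 1.* Let $\nu:=\frac{1-\beta}{2\beta}$ and $D:=\kappa_0+\theta p/2$. The optimized exponents compare as follows. The last three columns evaluate them at particular triples $(p,q,\beta)$.

| | reciprocal of the exponent | $(1,1,\frac12)$ | $(1,\infty,1)$ | $(\frac32,\infty,1)$ |
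|---|---|---|---|---|
| [2] | $D(1+\nu)$ | $8/21$ | $2/3$ | $4/7$ |
| [5] | $\max\{1+\nu,\ D+p\nu\}$ | $4/9$ | $2/3$ | $4/7$ |
| Theorems 1, 2 | $\kappa+p\nu$ | $1/2$ | $1$ | $2/3$ |
| minimax | $\kappa_0+p\nu$ | $1/2$ | $1$ | $1$ |

Since $D-p=\kappa_0(1-p/2)>0$, we have $\kappa<D$ whenever $q>0$. In particular, the exponent $1/D$ for $\beta=1$, whose optimality was suggested in [2, Remark 2], is not optimal for any $q>0$. For $q=0$ our upper bound only removes the term $1+\nu$. Note that [5] also applies when the covering numbers are bounded only on average over samples from $P_X$. Our proof needs the uniformity in Definition 2.

*Remark 2.* SVMs attain the minimax exponent exactly when $p\le\kappa_0$. If $p<\kappa_0$ and $q<\infty$, they are optimal up to a constant factor. If $p>\kappa_0$, they lose a power of $n$ even when $\lambda$ is chosen with knowledge of both $T$ and $P$. These are worst-case statements, and particular kernels or distributions may allow faster rates. We do not determine the exact logarithmic factors where they occur.

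As in [4], the parameter $\lambda$ can be chosen by validation. Combining this with the standard device of repeating the training on disjoint subsamples also removes the last term of (3).

**Corollary 1.** *Let $\tau\ge1$, $J:=\lceil\tau\rceil+1$ and $m:=\lfloor n/(2J)\rfloor\ge1$. Train SVMs on $J$ disjoint subsamples of size $m$, for all $\lambda=2^{-j}$ with integers $0\le j\le\log^2(en)$. Let $F$ be a resulting function with the fewest errors on the remaining samples. Under the assumptions of Theorem 1, with probability at least $1-e^{-\tau}$,*

$$\mathcal R_P(F)-\mathcal R_P\le Cm_*^{-\rho}+C\Big(\frac{\tau+\log\log(3n)}n\Big)^{1/\kappa_0}.$$

*Example 1 (Sobolev spaces).* Let $H$ be the Sobolev space of integer order $s>d/2$ on the unit ball of $\mathbb R^d$, and let $P$ have geometric noise exponent $\alpha_g\in(0,\infty)$. According to [2, Example 1], one can take $p=d/s$ and $\beta=\alpha_gd/((\alpha_g+1)d+2s)$. Theorem 1 then holds with

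$$\frac1\rho=\max\Big\{\frac{q+2}{q+1},\frac ds\Big\}+\frac{d+2s}{2\alpha_gs}.$$

## 3 Prerequisites

Let $K:=\sup_x\sqrt{k(x,x)}$, so that $\|f\|_\infty\le K\|f\|_H$. In Sections 3 and 4, the letters $C$ and $c$ denote positive constants that depend only on $p,q,\beta,A,K,c_H$. We write $Pg$ for the mean of $g$ and $P_ng$ for its empirical mean, and $\sigma_i$ for independent Rademacher signs. Since $H$ is separable, the suprema below can be restricted to countable sets.

We use three standard results, see [14, Chs. 4, 6, 11] and [5, Thm. 7.5].

* *Symmetrization and contraction.* We have $\mathbb E\sup_g|(P_n-P)g|\le2\,\mathbb E\sup_g|\frac1n\sum_i\sigma_ig(x_i,y_i)|$. The right side does not increase if all $g$ are multiplied by one fixed function with values in $[-1,1]$.

* *Dudley's bound.* Equip $\mathbb R^m$ with the norms $\|v\|_r:=(\frac1m\sum_i|v_i|^r)^{1/r}$. If $\|g\|_2\le s$ for all $g\in G\subset\mathbb R^m$, then
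$$\mathbb E\sup_{g\in G}\Big|\sum_i\sigma_ig_i\Big|\le C\sqrt m\Big(s+\int_0^s\sqrt{\log\mathcal N(G,\varepsilon,\|\cdot\|_2)}\,d\varepsilon\Big).\tag{5}$$

* *Talagrand's inequality.* If $|\xi|\le1$ and $P\xi^2\le v$ for all $\xi$ in a countable class, then $Z:=\sup_\xi|(P_n-P)\xi|$ satisfies, with probability at least $1-e^{-u}$,
$$Z\le2\,\mathbb EZ+\sqrt{2vu/n}+4u/n.\tag{6}$$

We also need covering numbers in $L_r$. For general classes of regular growth, Rudelson and Vershynin [15] showed that the uniform $L_r$-entropies are comparable for all finite $r$. The appendix gives a direct proof of the following version, which records the dependence on $r$.

**Proposition 1.** *If $H$ has complexity exponent $p\in(0,2)$, then for all empirical measures $Q$, all $r\in[2,\infty)$ and all $\varepsilon>0$,*

$$\log\mathcal N(B_H,\varepsilon,L_r(Q))\le C(\sqrt r/\varepsilon)^p.$$

Now let $\psi\in\{\psi_1,\psi_2\}$. Both functions take values in $[0,1]$ and satisfy $\psi(1)=0$, $\psi(t)+\psi(-t)=1$, and $\psi(t)\ge1/2$ for $t\le0$. With $g_f:=\psi(f^*f)$ we therefore have

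$$\xi_f(x,y):=\psi(yf(x))-\psi(yf^*(x))=yf^*(x)g_f(x).$$

Put $\mathcal E(f):=P\xi_f=P(hg_f)$. Then

$$\mathcal R_P(f)-\mathcal R_P=P\big(h\mathbf 1_{\{\operatorname{sign}f\ne f^*\}}\big)\le2\mathcal E(f).\tag{7}$$

The hinge loss splits as $l(y,f(x))=2\psi_1(yf(x))+\chi_f(x,y)$, where $\chi_f(x,y):=(-1-yf(x))_+$. Hence for $\psi=\psi_1$,

$$\mathcal R_{l,P}(f)-\mathcal R_{l,P}=2\mathcal E(f)+P\chi_f.\tag{8}$$

Finally, let $\varepsilon\in(0,1]$, $t:=\varepsilon^{1-\theta}$ and $w:=\max\{h,t\}$. Every measurable $g:X\to[0,1]$ with $P(hg)\le\varepsilon$ satisfies

$$P(wg)\le C\varepsilon\qquad\text{and}\qquad Pg\le C\varepsilon^\theta.\tag{9}$$

Indeed, $P(wg)\le\varepsilon+t(At)^q=(1+A^q)\varepsilon$ if $q<\infty$, and $P(wg)\le A\varepsilon$ if $q=\infty$. The second bound follows from $w\ge t$.

## 4 Proof of the Upper Bounds

We first bound Rademacher averages under an $L_1$-constraint. Call $\gamma\in(0,1/2)$ *admissible* if $\psi=\psi_2$, or if $\psi=\psi_1$ and $\gamma\le1-p/2$.

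**Lemma 1.** *Let $\gamma$ be admissible, $x_1,\dots,x_m\in X$, $R\ge1$ and $\delta>0$. Let $G$ be the set of vectors $g=(g_f(x_i))_{i\le m}$ with $f\in RB_H$ and $\|g\|_1\le\delta$. Then*

$$\mathbb E\sup_{g\in G}\Big|\sum_{i=1}^m\sigma_ig_i\Big|\le C(1-2\gamma)^{-3/2}R^{p/2}m^{1/2}\delta^\gamma.$$

*Proof.* We may assume $\delta\le1$. Put $\zeta:=1-2\gamma$. We apply (5) with $s=\sqrt\delta\le\delta^\gamma$. As $R\ge1$, only the integral needs to be estimated.

Let $\psi=\psi_1$. Since $\psi_1$ is 1-Lipschitz, Definition 2 shows that the range $\varepsilon\le\delta$ contributes at most $CR^{p/2}\delta^{1-p/2}\le CR^{p/2}\delta^\gamma$. For $\varepsilon=u\delta$ with $u\ge1$, choose $r:=2+\log u$. Hölder's inequality gives

$$\|v\|_2^2\le\|v\|_1^{\frac{r-2}{r-1}}\|v\|_r^{\frac r{r-1}}.$$

A difference $v$ of two elements of $G$ has $\|v\|_1\le2\delta$. Thus $\|v\|_r\le\delta(u^2/2)^{1-1/r}$ implies $\|v\|_2\le u\delta$. Moreover $(u^2/2)^{1-1/r}\ge u^2/(2e^2)$. Partitioning $RB_H$ into sets of $\|\cdot\|_r$-diameter at most $\delta u^2/(2e^2)$, we obtain from Proposition 1

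$$\log\mathcal N(G,u\delta,\|\cdot\|_2)\le C\Big(\frac{R\sqrt{2+\log u}}{u^2\delta}\Big)^p.$$

The remaining part of the integral is therefore at most

$$CR^{p/2}\delta^{1-p/2}\int_1^{\delta^{-1/2}}u^{-p}\sqrt{2+\log u}\,du.$$

If $p>1$, the last integral is bounded by a constant. If $p\le1$, then $\delta^{1-p/2}u^{-p}\le\delta^\gamma u^{-1-\zeta}$ on the range of integration, and $\int_1^\infty u^{-1-\zeta}\sqrt{2+\log u}\,du\le C\zeta^{-3/2}$. This settles the case $\psi=\psi_1$.

For $\psi=\psi_2$ we use smoothness as in [12]. The function $\sqrt{\psi_2}$ is 1-Lipschitz, so

$$|g_f-g_{f'}|\le|f-f'|\big(\sqrt{g_f}+\sqrt{g_{f'}}\big).$$

For $g\in G$ we have $\|\sqrt g\|_{1/\gamma}\le\delta^\gamma$. With $r:=2/\zeta$ we have $1/r+\gamma=1/2$, and Hölder's inequality yields $\|g_f-g_{f'}\|_2\le2\delta^\gamma\|f-f'\|_r$ on $G$. By Proposition 1, $\log\mathcal N(G,\varepsilon,\|\cdot\|_2)\le C(\sqrt rR\delta^\gamma/\varepsilon)^p$. Integrating its square root up to $\delta^\gamma$ gives $Cr^{p/4}R^{p/2}\delta^\gamma$. □

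In the rest of this section, **when $\psi=\psi_2$ the symbols $\kappa$ and $n_*$ stand for $\kappa_0$ and $\tilde n$**, also in the definition of $\Delta$. The next lemma applies Lemma 1 on the level sets of $h$.

**Lemma 2.** *There are constants $C_1\ge1$ and $c>0$ with the following property. If $R\ge1$ and $\varepsilon>0$ satisfy $n_*\varepsilon^\kappa\ge C_1R^p$, then*

$$Z:=\sup\big\{|(P_n-P)\xi_f|:\ f\in RB_H,\ \mathcal E(f)\le\varepsilon\big\}$$

*is at most $\varepsilon/4$ with probability at least $1-\exp(-cn\varepsilon^{\kappa_0})$.*

*Proof.* Since $Z\le2$, the case $\varepsilon\ge8$ is trivial. Since $\mathcal E\le1$, the case $1<\varepsilon<8$ follows from the case $\varepsilon=1$ after changing the constants. So let $\varepsilon\le1$. The hypothesis then implies $\varepsilon\ge1/n$.

All suprema below run over the functions in the definition of $Z$, and we may assume that there is at least one. Take $t$ and $w$ as in (9), and set

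$$W:=\mathbb E\sup_f\Big|\frac1n\sum_i\sigma_ig_f(x_i)\Big|,\qquad M:=\sup_fP_n(wg_f).$$

Symmetrization, contraction and (9) give $\mathbb EZ\le2W$ and $\mathbb EM\le C\varepsilon+2W$.

Let $t_j:=2^jt$ and $J:=\lceil\log_2(1/t)\rceil$. Partition $X$ into $X_0:=\{h\le t\}$ and $X_j:=\{t_{j-1}<h\le t_j\}$ for $1\le j\le J$. Let $m_j$ be the number of samples in $X_j$. As $w\ge t_j/2$ on $X_j$, all our functions satisfy

$$\sum_{i:\,x_i\in X_j}g_f(x_i)\le2nM/t_j.$$

Condition on the sample and let $\gamma$ be admissible. By Lemma 1, the expected supremum of the Rademacher sum over $X_j$ is at most

$$C(1-2\gamma)^{-3/2}R^{p/2}m_j^{1/2-\gamma}(nM/t_j)^\gamma.$$

The map $(u,v)\mapsto u^{1/2-\gamma}v^\gamma$ is concave. Summing over $j$ and using Jensen's inequality, we find

$$W\le\frac{CR^{p/2}}{(1-2\gamma)^{3/2}\sqrt n}\Big(1+\frac W\varepsilon\Big)^{1/2}S,\qquad S:=\sum_{j=0}^JP_X(X_j)^{1/2-\gamma}\Big(\frac\varepsilon{t_j}\Big)^\gamma.\tag{10}$$

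If $q=\infty$, then $t=1$, $J=0$ and $S=\varepsilon^\gamma$. If $q<\infty$, the noise condition gives

$$S\le C\varepsilon^\gamma\sum_{j=0}^Jt_j^{(q+1)(\theta/2-\gamma)},\qquad\text{where }t_0^{q+1}=\varepsilon\text{ and }t_J\le2.$$

We choose $\gamma$ according to four cases.

1. Let $q<\infty$, and let $\psi=\psi_2$ or $p<\kappa_0$. Fix an admissible $\gamma>\theta/2$. The geometric sum is dominated by its first term, so $S\le C\varepsilon^{\theta/2}=C\varepsilon^{1-\kappa_0/2}$.
2. Let $\psi=\psi_1$ and $p>\kappa_0$. Take $\gamma:=1-p/2<\theta/2$. The sum is dominated by its last term, so $S\le C\varepsilon^{1-p/2}$. This also holds for $q=\infty$.
3. Let $\psi=\psi_1$, $q<\infty$ and $p=\kappa_0$. Take $\gamma:=1-p/2=\theta/2$. Then $S\le C(J+1)\varepsilon^\gamma\le C\log(en)\,\varepsilon^{1-p/2}$.
4. Let $q=\infty$, and let $\psi=\psi_2$ or $p\le1$. Define $\gamma$ by $1-2\gamma=1/(2\log(en))$. Then $S\le C\varepsilon^{1/2}$ because $\varepsilon\ge1/n$.

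In every case (10) becomes

$$\frac W\varepsilon\le d\Big(1+\frac W\varepsilon\Big)^{1/2},\qquad d:=C\Big(\frac{R^p}{n_*\varepsilon^\kappa}\Big)^{1/2}.$$

Choose $C_1$ so large that $d\le1/64$. Then $W\le2d\varepsilon$, and so $\mathbb EZ\le\varepsilon/16$. By (9) we have $P\xi_f^2\le Pg_f\le C\varepsilon^\theta$. The assertion now follows from (6) with $u=cn\varepsilon^{2-\theta}$ and $c$ small. □

*Proof (of Theorem 1).* Let $\psi=\psi_1$. From $\Delta\ge\lambda$ and $\Delta^{\kappa-p/2}\lambda^{p/2}n\ge1$ we get

$$\Delta\ge n^{-1/\kappa}\ge n^{-1/\kappa_0}.\tag{11}$$

Let $\mathcal F$ be the set of pairs $(f,b)\in H\times\mathbb R$ with $|b|\le K\|f\|_H+1$. It contains the SVM solution $(f_T,b_T)$. Indeed, if both labels occur and $|b|>K\|f\|_H+1$, then moving $b$ slightly towards $0$ decreases (1). The other cases hold by definition.

The RKHS $H'$ of the kernel $k+1$ satisfies $\|f+b\|_{H'}^2\le\|f\|_H^2+b^2$ and $B_{H'}\subset B_H+[-1,1]$. So it also has complexity exponent $p$, and Lemma 2 applies to it. Define

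$$V(f,b):=\tfrac\lambda2\|f\|_H^2+\mathcal E(f+b).$$

Let $\varepsilon\ge C_2\Delta$ for a large constant $C_2\ge A$, and put $\varepsilon_j:=2^j\varepsilon$ for $j\geq0$. Since $\varepsilon\ge\lambda$, the pairs in $\mathcal F$ with $V(f,b)\le\varepsilon_j$ satisfy $\|f+b\|_{H'}\le R_j:=C\sqrt{\varepsilon_j/\lambda}$, where $R_j\ge1$. For large $C_2$, the definition of $\Delta$ gives $n_*\varepsilon_j^\kappa\ge C_1R_j^p$ for all $j$, and (11) gives $cn\varepsilon^{\kappa_0}\ge1$. By Lemma 2 and a union bound,

$$|(P_n-P)\xi_{f+b}|\le\tfrac12\max\{V(f,b),\varepsilon\}\qquad\text{for all }(f,b)\in\mathcal F,\tag{12}$$

except with probability at most $\sum_j\exp(-cn\varepsilon_j^{\kappa_0})\le2\exp(-cn\varepsilon^{\kappa_0})$.

Let $f_0$ attain the minimum defining $a(\lambda)$, and write $\chi:=\chi_{f_0}$. By (8),

$$2V(f_0,0)+P\chi=a(\lambda)\le A\lambda^\beta\le\varepsilon.$$

Comparing the values of (1) at $(f_T,b_T)$ and $(f_0,0)$, and dropping $\chi_{f_T+b_T}\ge0$, gives

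$$\tfrac\lambda2\|f_T\|_H^2+P_n\xi_{f_T+b_T}\le\tfrac\lambda2\|f_0\|_H^2+P_n\xi_{f_0}+\tfrac12P_n\chi.$$

If (12) holds, this implies $V(f_T,b_T)\le3V(f_0,0)+2\varepsilon+P_n\chi$. Hence

$$\Pr\big(V(f_T,b_T)-P_n\chi>5\varepsilon\big)\le2\exp(-cn\varepsilon^{\kappa_0})\qquad\text{for all }\varepsilon\ge C_2\Delta.\tag{13}$$

Integration yields $\mathbb EV(f_T,b_T)\le P\chi+C\Delta+Cn^{-1/\kappa_0}$. Together with (7) and (11), this proves (2).

Next, $0\le\chi\le K\|f_0\|_H\le B:=(K+1)\sqrt{A\lambda^{\beta-1}}$. Since $e^u\le1+2u$ on $[0,1]$, we have $Pe^{\chi/B}\le e^{2P\chi/B}$. By Markov's inequality, $P_n\chi\le2P\chi+(\tau+1)B/n$ except with probability $e^{-\tau-1}$. Combining this with (13) for $\varepsilon=C_2\Delta+C(\tau/n)^{1/\kappa_0}$ proves (3). The last assertion follows from (11) and from $\lambda^{(\beta-1)/2}/n\le\lambda^\beta$ for $\lambda\ge n^{-2/(1+\beta)}$. □

*Proof (of Theorem 3(i)).* We may assume $\tilde n\ge1$, so that $\Delta=2\tilde n^{-\rho_0}$. Repeat the preceding proof with $\psi=\psi_2$ and the same $f_0$. Because $\psi_2\le\frac\pi2\psi_1$, (8) still gives $V(f_0,0)\le a(\lambda)\le\varepsilon$. No term $\chi$ appears in the comparison of the objective values. Thus (13) holds for $(G_{T,\lambda},0)$ without $P_n\chi$, and (7) gives the assertion. □

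*Proof (of Corollary 1).* The bound is trivial if $m_*<1$ or if $n$ is bounded. Otherwise the grid contains a value within a factor $2$ of $m_*^{-\rho/\beta}$. By (2) and Markov's inequality, each subsample yields a candidate with excess risk at most $Cm_*^{-\rho}$ with probability at least $1-1/e$. All $J$ subsamples fail with probability at most $e^{-\tau-1}$.

Condition on the candidates. Let $\varepsilon:=C((\tau+\log\log(3n))/n)^{1/\kappa_0}$, which we may assume to be at most $1$. If a candidate has excess risk $r$, its excess classification loss has second moment at most $C\max\{r,\varepsilon\}^\theta$ by (9). By Bernstein's inequality, its validation mean is within $\frac12\max\{r,\varepsilon\}$ of $r$, except with probability $2\exp(-cn\varepsilon^{\kappa_0})$. There are at most $(\tau+2)(1+\log^2(en))$ candidates, so these probabilities sum to at most $e^{-\tau-1}$ if the constant in $\varepsilon$ is large. Outside these events, the excess risk of $F$ is at most $2\varepsilon$ plus three times that of the best candidate. □

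## 5 Proof of the Lower Bounds

We begin with the space $H_p$. Let $e_0,e',e''$ be the standard basis of $\mathbb R^3$ and $e_1,e_2,\dots$ that of $\ell_2$. Put $r_m:=m^{1/2-1/p}$ and

$$X:=[-1,1]^3\times\Big\{v\in\ell_2:\ \sum_{j\ge m}v_j^2\le r_m^2\text{ for all }m\ge1\Big\}.$$

Since $r_m$ decreases to $0$, this set is compact. Its second factor contains every vector of norm at most $r_m$ in the span of $e_1,\dots,e_m$. Let $H_p$ be the RKHS of the kernel $\langle x,x'\rangle$. It is isometric to $\mathbb R^3\oplus\ell_2$ via $f(x)=\langle f,x\rangle$.

To check the complexity exponent, let $Q$ be an empirical measure, and let $s_1\ge s_2\ge\dots$ be the eigenvalues of $\mathbb E_Q\,x\otimes x$. The compression of this operator to the closed span of $\{e_j:j\ge m\}$ has trace at most $r_m^2$. This span has codimension $m+2$, so the min-max principle gives $s_{2m+2}\le r_m^2/m=m^{-2/p}$. Also $s_1\le4$. Hence the image of $B_{H_p}$ in $L_2(Q)$ is an ellipsoid with semi-axes at most $Cj^{-1/p}$. The logarithmic covering numbers of such an ellipsoid are at most $C\varepsilon^{-p}$, with $C$ depending only on $p$, see [16].

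Our distributions are finitely supported and depend on $n$. Let $c_0:=1/100$, $c_1:=c_0/64$ and $c_2:=c_1^2/2$. We use three building blocks.

* **Block $\mathrm B(\lambda_0)$**, for $0<\lambda_0\le1$. Let $s:=\lambda_0^{(1-\beta)/2}$ and $w:=c_0\lambda_0^\beta/10$. The points $\pm se'$ have mass $4w$ each, and the points $\pm s(e''-e')$ have mass $w$ each. Their labels are deterministic and equal to the displayed sign.

* **Block $\mathrm V_1(m,\sigma)$**, for $1\le m\le n$ and $\sigma\in Y^m$. Let $\varepsilon:=(m/n)^{1/\kappa_0}$ and $h_0:=\varepsilon^{1-\theta}/2$. For $1\le i\le m$, the point $z_i:=e_0+r_me_i$ has mass $c_0\varepsilon^\theta/m=c_0/(4nh_0^2)$, and $\eta(z_i)=(1+\sigma_ih_0)/2$.

* **Block $\mathrm V_2(m)$**, for $p>\kappa_0$ and $1\le m<n$. Let $\varepsilon:=(m/n)^{1/p}$, $L:=\lceil n/m\rceil$ and $d:=mL\in[n,2n]$. Choose an orthonormal basis $(u_{ij})_{i\le m,j\le L}$ of the span of $e_1,\dots,e_d$ with $L^{-1/2}\sum_ju_{ij}=e_i$ for all $i\le m$; any orthonormal basis can be rotated into this position. The *satellites* $z_{ij}:=e_0+r_du_{ij}$ have mass $c_0/(2d)$ and $\eta=2/3$. The *centres* $z_i:=e_0+r_me_i$ have mass $c_2\varepsilon/m$ and $\eta=1$.

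Each block has total mass at most $c_0$. A distribution contains at most one block $\mathrm B$ and at most one of the blocks $\mathrm V_1,\mathrm V_2$. The remaining mass is divided equally between the *anchors* $\pm e_0$, where $\eta(e_0)=2/3$ and $\eta(-e_0)=1/3$.

All these distributions have noise exponent $q$ with constant $3$. Indeed, $h\ge1/3$ off $\mathrm V_1$. If $q<\infty$, then $\mathrm V_1$ has mass $c_0(2h_0)^q$, and if $q=\infty$, then $h_0=1/2$.

Suppose that $\mathrm V_1$ is absent or that all $\sigma_i=1$. Then $e_0$ agrees with $f^*$ on the support outside $\mathrm B$ and vanishes on $\mathrm B$. The function $e_0+(e'+2e'')/s$ agrees with $f^*$ on the whole support. So for $\lambda\le1$,

$$a(\lambda)\le\lambda+\min\{\lambda_0^\beta,\,5\lambda\lambda_0^{\beta-1}\}\le6\lambda^\beta,$$

where the minimum is omitted if $\mathrm B$ is absent. Since always $a(\lambda)\le1$, these distributions belong to $\mathcal P$.

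*Proof (of Theorem 3(ii)).* We use Assouad's method, as in [11, 17]. Take only the anchors and $\mathrm V_1(m,\sigma)$, with $m:=\lfloor n^{1-\kappa_0\rho_0}\rfloor$. Then $n^{-\rho_0}/2\le\varepsilon\le n^{-\rho_0}$ and $m^{2/p}\le n^{\rho_0(1-\beta)/\beta}$. Comparing with $e_0$ and with $e_0+\sum_i(\sigma_i-1)e_i/r_m$ gives, for $\lambda\le1$,

$$a(\lambda)\le\lambda+\min\{\varepsilon,\,4\lambda m^{2/p}\}\le\lambda+4\varepsilon^{1-\beta}(\lambda m^{2/p})^\beta\le5\lambda^\beta.$$

So all $2^m$ distributions lie in $\mathcal P$. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of $T$ is

$$\frac{c_0}{4h_0^2}\,h_0\log\frac{1+h_0}{1-h_0}\le c_0.$$

By Pinsker's inequality their total variation distance is at most $1/2$. For uniformly random $\sigma$, every classifier therefore misclassifies $z_i$ with probability at least $1/4$. Each such error contributes $c_0\varepsilon/(2m)$ to the excess risk, so the average excess risk is at least $c_0\varepsilon/8$. □

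For Theorem 2 we analyze the SVM solution $(f,b)$. The subgradient condition for (1) with respect to $f$ reads

$$f=\frac1{2\lambda n}\sum_{t=1}^n\omega_ty_tx_t,\qquad\omega_t\in[0,1],\tag{14}$$

where $\omega_t=1$ if $y_t(f(x_t)+b)<1$, and $\omega_t=0$ if $y_t(f(x_t)+b)>1$. The next lemma treats large values of $\lambda$.

**Lemma 3.** *Suppose that $P$ contains $\mathrm B(\lambda_0)$, where $n\lambda_0^\beta\to\infty$. With probability tending to one, $\mathcal R_P(F_{T,\lambda})-\mathcal R_P\ge c_0\lambda_0^\beta/10$ for all $\lambda\ge\lambda_0$.*

*Proof.* Put $z:=s(e''-e')$. Let $N_1$ and $N_2$ count the samples at $\pm se'$ and at $\pm z$. Their means are $8nw$ and $2nw$. So with probability tending to one, $N_1>2N_2$ and $N_1+N_2\le20nw$. The block is orthogonal to all other points of the support. Hence (14) shows $|f|\le20ws^2/\lambda_0=2c_0<1/2$ on it.

If $|b|\ge1/2$, then $f+b$ has the same sign at $z$ and $-z$. If $|b|<1/2$, then $\omega_t=1$ for all samples in the block. In that case $f(z)=s^2(2N_2-N_1)/(2\lambda n)<0$, and so $f(z)+b<f(-z)+b$. Either way, one of the points $\pm z$ is misclassified, at cost $w$. □

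For small values of $\lambda$, the anchors determine the offset and one coordinate of $f$.

**Lemma 4.** *With probability tending to one, $\langle f,e_0\rangle=1$ and $b=0$ for all $\lambda\le c_0$.*

*Proof.* Each anchor has mass at least $0.49$. By Chebyshev's inequality, the following holds with probability tending to one. At most $3c_0n$ samples are not anchors. At each anchor, the less likely label occurs at least $n/7$ times, and the other label occurs at least $n/7$ more times than that.

Put $u:=\langle f,e_0\rangle$ and replace $(u,b)$ by $(1,0)$, keeping the other coordinates of $f$. The empirical loss at the anchors decreases by at least

$$\tfrac17\big(|u-1+b|+|u-1-b|\big)\ge\tfrac17\big(|u-1|+|b|\big).$$

The remaining loss increases by at most $3c_0(|u-1|+|b|)$. The regularizer changes by $\lambda(1-u^2)\le2c_0|u-1|$. Since $5c_0<1/7$, optimality forces $(u,b)=(1,0)$. □

**Lemma 5.** *Let $m=m_n\ge1$ with $m/n\to0$, and let $\varepsilon:=(m/n)^{1/\kappa}$. Suppose that $P$ contains $\mathrm V_1(m,(1,\dots,1))$ if $p\le\kappa_0$, and $\mathrm V_2(m)$ if $p>\kappa_0$. There is a $c_3\in(0,c_0]$, depending only on $p$ and $q$, such that for all large $n$, with probability at least $c_3$,*

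$$\mathcal R_P(F_{T,\lambda})-\mathcal R_P\ge c_3\varepsilon\qquad\text{for all }\lambda\le c_3\varepsilon m^{-2/p}.$$

*Proof.* In each case we define *good* indices $i\le m$ in terms of $T$ alone, and prove two facts.

(a) For large $n$, each index is good with probability at least some constant $\pi_0>0$.

(b) On the event of Lemma 4, and for $\lambda\le c_1\varepsilon m^{-2/p}/8$, the points belonging to a good index contribute at least $c_2\varepsilon/m$ to the excess risk.

By (a), at least $\pi_0m/2$ indices are good with probability at least $\pi_0/2$. The lemma then follows from (b) and Lemma 4. We write $S(z):=\sum_{t:\,x_t=z}\omega_ty_t$.

*The case $p\le\kappa_0$.* Let $D_i$ be the number of negative labels at $z_i$ minus the number of positive ones. Call $i$ good if $h_0D_i\ge1$. The variable $h_0D_i$ is a sum of $n$ i.i.d. terms bounded by $h_0$. Its mean is $-c_0/4$ and its variance tends to $c_0/4$. If $q<\infty$, then $h_0\to0$, and it has a non-degenerate normal limit by Lindeberg's theorem. If $q=\infty$, then $h_0=1/2$, and the two label counts converge to independent Poisson variables with fixed positive means. This proves (a).

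Let $i$ be good and suppose $f(z_i)\ge0$. Then all negative samples at $z_i$ have $\omega_t=1$, so $S(z_i)\le-D_i\le-1/h_0$. By (14) and Lemma 4,

$$f(z_i)=1+\frac{r_m^2S(z_i)}{2\lambda n}\le1-\frac{r_m^2}{2\lambda nh_0}=1-\frac{\varepsilon m^{-2/p}}\lambda<0,$$

a contradiction. So $z_i$ is misclassified, at cost $c_0\varepsilon/(2m)$. This proves (b).

*The case $p>\kappa_0$.* Note that $p>1$. Call a satellite *marked* if it occurs exactly once in $T$, with label $-1$. This has probability

$$n\,\frac{c_0}{6d}\Big(1-\frac{c_0}{2d}\Big)^{n-1}\ge\frac{c_0}{16}=4c_1.$$

So with probability at least $2c_1$, at least $2c_1L$ of the satellites $z_{i1},\dots,z_{iL}$ are marked. Call $i$ good if this happens and the number $N_i$ of samples at $z_i$ is at most $c_1L^{1-1/p}/2$. As $\mathbb EN_i\le c_2L^{1-1/p}$, Markov's inequality proves (a) with $\pi_0=c_1$.

We have $0\le S(z_i)\le N_i$ and $r_dL^{-1/2}=r_mL^{-1/p}$. Hence (14) and Lemma 4 give

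$$f(z_{ij})\ge1+\frac{r_d^2}{2\lambda n}S(z_{ij}),\qquad f(z_i)=1+\frac{r_m^2}{2\lambda n}\Big(S(z_i)+L^{-1/p}\sum_jS(z_{ij})\Big).$$

If $S(z_{ij})$ were positive, then $f(z_{ij})>1$, and all positive samples at $z_{ij}$ would have $\omega_t=0$, a contradiction. Thus $S(z_{ij})\le0$ for all satellites. Moreover, a marked satellite with $f(z_{ij})\ge0$ has $S(z_{ij})=-1$.

Now let $i$ be good. If $f<0$ at $c_1L$ or more of its satellites, these contribute at least $c_0c_1/(6m)\ge c_2\varepsilon/m$ to the excess risk. Otherwise $\sum_jS(z_{ij})\le-c_1L$, and

$$f(z_i)\le1-\frac{c_1r_m^2L^{1-1/p}}{4\lambda n}\le1-\frac{c_1\varepsilon m^{-2/p}}{4\lambda}<0.$$

Then the centre is misclassified, at cost $c_2\varepsilon/m$. This proves (b). □

*Proof (of Theorem 2).* (i) Let first $\alpha\le\alpha^*$, so that the claimed exponent is $\alpha\beta\le\rho\le1$. If $\alpha\beta<1$, apply Lemma 3 with $\lambda_0=n^{-\alpha}$. If $\alpha\beta=1$, then $\rho=\rho_0=1$, and Theorem 3(ii) applies.

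Now let $\alpha^*<\alpha<2/p$, and put

$$m:=\Big\lfloor\big(c_3n^{\alpha-1/\kappa}\big)^{\frac1{2/p-1/\kappa}}\Big\rfloor.$$

Since $\alpha^*\ge1/\kappa$, we have $m\to\infty$, and since $\alpha<2/p$, we have $m/n\to0$. By construction $n^{-\alpha}\le c_3\varepsilon m^{-2/p}$, and $\varepsilon=(m/n)^{1/\kappa}$ has order $n^{-(2-\alpha p)/(2\kappa-p)}$. Lemma 5 gives the assertion.

(ii) Here $\kappa=p$ and $\rho=\frac{2\beta}{p(1+\beta)}<1$. Let $P$ contain both $\mathrm V_2(m)$ and $\mathrm B(\lambda_0)$, with

$$m:=\big\lfloor n^{(1-\beta)/(1+\beta)}\big\rfloor,\qquad\lambda_0:=c_3n^{-\rho/\beta}.$$

Then $m/n\to0$, $\varepsilon\ge n^{-\rho}/2$ and $n\lambda_0^\beta\to\infty$. Also $c_3\varepsilon m^{-2/p}=c_3(mn)^{-1/p}\ge\lambda_0$. So Lemma 5 covers all $\lambda\le\lambda_0$, and Lemma 3 covers all $\lambda\ge\lambda_0$. Both give an excess risk of at least $cn^{-\rho}$, and for large $n$ both events occur with probability at least $c_3/2$. □

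## Appendix

We prove Proposition 1 by combining the determinant argument of Kiefer and Wolfowitz [18] with the dual Sudakov inequality, which was applied to kernel classes in [19]. This inequality [14, Sec. 3.3] states that if $V$ is a finite-dimensional Hilbert space, $g$ a standard Gaussian vector in $V$, and $|\cdot|$ any norm on $V$, then

$$\log\mathcal N(B_V,\varepsilon,|\cdot|)\le C\,(\mathbb E|g|)^2/\varepsilon^2\tag{15}$$

with a universal constant $C$.

*Proof (of Proposition 1).* Let $x_1,\dots,x_m$ be the support of $Q$, and let $V$ be the span of the functions $k_i:=k(\cdot,x_i)$. Orthogonal projection onto $V$ preserves the values at the $x_i$, so it suffices to cover $B_V$.

Let $\mu$ be any probability measure on these points. The empirical measure $Q'$ with $\lceil m\mu_i\rceil$ copies of $x_i$ satisfies $\mu\le2Q'$. Therefore

$$\log\mathcal N(B_V,\varepsilon,L_2(\mu))\le2c_H\varepsilon^{-p}\qquad\text{for all }\varepsilon>0.\tag{16}$$

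Let $s_1\ge s_2\ge\dots$ be the positive eigenvalues of $\Sigma_\mu:=\sum_i\mu_i\,k_i\otimes k_i$. The image of $B_V$ in $L_2(\mu)$ contains a $j$-dimensional Euclidean ball of radius $\sqrt{s_j}$. Covering it at half this radius requires at least $2^j$ balls. Hence (16) gives $s_j\le Cj^{-2/p}$. As $p<2$, we obtain for every $t>0$

$$\operatorname{tr}\big((\Sigma_\mu+t)^{-1}\Sigma_\mu\big)\le\int_0^\infty\min\{1,Cu^{-2/p}/t\}\,du\le Ct^{-p/2}.$$

Fix $t:=\varepsilon^2/r$. Choose $\mu$ to maximize $\log\det(\Sigma_\mu+t)$, and put $S:=\Sigma_\mu+t$. The derivative of this function along the segment from $\mu$ to the point mass at $x_i$ is non-positive at $\mu$. This means

$$\|S^{-1/2}k_i\|_H^2\le\operatorname{tr}(S^{-1}\Sigma_\mu)\le Ct^{-p/2}\qquad\text{for all }i\le m.\tag{17}$$

By (16), $B_V$ can be split into at most $\exp(2c_Ht^{-p/2})$ pieces of $L_2(\mu)$-diameter at most $2\sqrt t$. A difference $f$ of two elements of one piece satisfies

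$$\langle Sf,f\rangle=\|f\|_{L_2(\mu)}^2+t\|f\|_H^2\le8t.$$

So each piece lies in a translate of $UB_V$, where $U:=\sqrt{8t}\,S^{-1/2}$. By (17), the values $(Ug)(x_i)$ are centred normal variables with variance at most $Ct^{1-p/2}$. Consequently $(\mathbb E\|Ug\|_{L_r(Q)})^2\le Crt^{1-p/2}$. Applying (15) to the norm $|f|:=\|Uf\|_{L_r(Q)}$ gives

$$\log\mathcal N(UB_V,\varepsilon,L_r(Q))\le Crt^{1-p/2}/\varepsilon^2=Ct^{-p/2}.$$

Covering all pieces in this way, we arrive at $\log\mathcal N(B_V,\varepsilon,L_r(Q))\le Ct^{-p/2}=C(\sqrt r/\varepsilon)^p$. □
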